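# A short proof of the tomography bounds for approximately Gaussian mixed states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swain, Ralph, Eisert and Walk bound the trace distance between a bosonic state and a Gaussian state reconstructed from estimates of its moments. Their proof imports a trace-norm estimate for the derivative of a Gaussian state, which carries most of the difficulty. We give a short proof that uses only textbook facts. We differentiate the Wigner function, which is an ordinary normal density, and bound each term of the derivative by the Cauchy–Schwarz inequality for a single quadrature. No normal-mode decomposition, fidelity formula or regularisation of pure states is needed. The argument also halves the covariance coefficient, bringing it to its optimal value. With a shortened concentration estimate, it yields the accompanying heterodyne sample bound for the same estimator, with the constant $2^{16}$ replaced by $2^{10}$.

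## I. Introduction

A Gaussian state of a *continuous-variable* system is fixed by its first moments and covariance matrix, and heterodyne detection gives access to both [1]. Estimating these moments is therefore a natural form of tomography. To certify the result, one needs an inequality that converts errors in the moments into an error in trace distance.

The first such inequalities scaled with the square root of the covariance error [2, 3]. Bittel, Mele, Mele, Tirone and Lami obtained linear scaling by developing a theory of trace-norm derivatives of Gaussian states [4]. Bittel, Mele, Eisert and Mele then proved a bound in which the error is weighted by inverse covariance matrices [5]. These developments are reviewed in Ref. [6].

Swain, Ralph, Eisert and Walk [7] applied this work to targets that are only approximately Gaussian, such as the outputs of phase-noise channels. Their Theorem 1 is a deterministic reconstruction bound, and their Theorem 2 deduces a sample bound from it. The non-Gaussianity of the target costs one triangle inequality. The substantial step is the comparison of two Gaussian states, for which they quote the derivative estimate of Ref. [5]. A complete proof thus runs through three papers.

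Here we prove both theorems directly. The key observation is that two normal densities factorise in a common system of linear coordinates. These coordinates need not be canonical, and the corresponding quadratures need not commute. This does no harm, because each term in the derivative of a product density is the density itself times a polynomial in *one* coordinate. Its trace norm is then controlled by the second and fourth moments of one standard normal variable.

## II. Bound for the Gaussian reconstruction

We first fix the target state and the notation, and then state the two theorems. Complete proofs are given in the appendices.

### A. Setting considered

Let $\varrho_\nu$ be any $n$-mode state with finite second moments, with first moments $m$ and covariance matrix $\Sigma$. The label $\nu$ denotes the noise strength in Ref. [7], but no noise model is assumed. Writing $\rho_{\mathrm G}(\Sigma,m)$ for the Gaussian state with these moments and $D_{\mathrm{tr}}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, we set
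$$
\delta_{\mathrm{NG}}(\nu):=D_{\mathrm{tr}}\bigl(\varrho_\nu,\rho_{\mathrm G}(\Sigma,m)\bigr).
$$
Estimates $(\widetilde\Sigma,\widetilde m)$ of the moments define the reconstruction $\widetilde\rho_{\mathrm G}:=\rho_{\mathrm G}(\widetilde\Sigma,\widetilde m)$.

### B. Preliminaries

We use the units of Ref. [7]. The quadratures $R=(\hat x_1,\hat p_1,\dots,\hat x_n,\hat p_n)^{\mathrm T}$ satisfy $[R_j,R_k]=2i\Omega_{jk}$, and the vacuum has covariance $I$. A real symmetric matrix $\Sigma$ is *physical* if $\Sigma+i\Omega\succeq0$. Physical matrices are positive definite and form a convex set, which contains the covariance matrix of every state.

For each physical $\Sigma$ and each $m\in\mathbb R^{2n}$, there is a unique density operator with
$$
\operatorname{Tr}\bigl[\rho_{\mathrm G}(\Sigma,m)\,e^{iu^{\mathrm T}R}\bigr]=e^{iu^{\mathrm T}m-u^{\mathrm T}\Sigma u/2},\qquad u\in\mathbb R^{2n}. \tag{1}
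$$
Equivalently, its Wigner function is the normal density $w_{\Sigma,m}$ with covariance $\Sigma$ and mean $m$ [1]. The proofs use nothing else about Gaussian states.

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_\infty$ for the operator norm, and $|A|=\sqrt{A^2}$ for the absolute value of a symmetric matrix.

### C. Main results

**Theorem 1** (Trace-distance bound). *Let $\widetilde\Sigma$ be physical and $\widetilde m\in\mathbb R^{2n}$. Let $\mu_1,\dots,\mu_{2n}$ be the eigenvalues of $\Sigma^{-1/2}\widetilde\Sigma\,\Sigma^{-1/2}$. Then*
$$
D_{\mathrm{tr}}(\varrho_\nu,\widetilde\rho_{\mathrm G})\le\delta_{\mathrm{NG}}(\nu)+\frac{1+\sqrt3}{8}\sum_{j=1}^{2n}|\ln\mu_j|+\frac12\bigl\|\widetilde\Sigma^{-1/2}(m-\widetilde m)\bigr\|_2, \tag{2}
$$
*and consequently*
$$
D_{\mathrm{tr}}(\varrho_\nu,\widetilde\rho_{\mathrm G})\le\delta_{\mathrm{NG}}(\nu)+\frac{1+\sqrt3}{16}\operatorname{Tr}\Bigl[\bigl(\Sigma^{-1}+\widetilde\Sigma^{-1}\bigr)\bigl|\widetilde\Sigma-\Sigma\bigr|\Bigr]+\frac12\bigl\|\widetilde\Sigma^{-1/2}(m-\widetilde m)\bigr\|_2. \tag{3}
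$$

Theorem 1 of Ref. [7] is Eq. (3) with the larger coefficient $(1+\sqrt3)/8$ in front of the trace.

The proof, in Appendix B, has three steps. First, for a Gaussian Wigner function $w$ and a standardised coordinate $\ell$, we bound the trace norms of the operators with Wigner functions $\ell w$ and $(\ell^2-1)w$. Second, we move the covariance and then the mean along straight lines. Only these two kinds of term occur in the derivative, and integration gives Eq. (2). Third, the trapezoidal bound for the logarithm gives Eq. (3).

The second theorem concerns the heterodyne estimator of Ref. [7], which we leave unchanged.

**Theorem 2** (Sample bound for heterodyne reconstruction). *Let $X_1,\dots,X_N$ be independent heterodyne outcomes from $\varrho_\nu$, in the normalisation where they have mean $m$ and covariance $H=\Sigma+I$. Suppose that, for a known $\kappa\ge1$,*
$$
\mathbb E\,e^{u^{\mathrm T}(X_1-m)}\le e^{\kappa^2u^{\mathrm T}Hu/2}\qquad\text{for all }u\in\mathbb R^{2n}. \tag{4}
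$$
*Fix $\delta\in(0,1)$ and put*
$$
q_\delta=2n\ln9+\ln\frac4\delta,\qquad \zeta_N=24\kappa^2\Bigl(\sqrt{\frac{q_\delta}N}+\frac{q_\delta}N\Bigr),\qquad E=2n+\operatorname{Tr}\Sigma^{-1}.
$$
*For $\zeta_N\le1/2$, define*
$$
\widetilde m=\frac1N\sum_{j}X_j,\qquad \widehat H=\frac1N\sum_j(X_j-\widetilde m)(X_j-\widetilde m)^{\mathrm T},\qquad\widetilde\Sigma=\frac{\widehat H}{1-\zeta_N}-I. \tag{5}
$$
*Let $\widetilde\rho_{\mathrm G}=\rho_{\mathrm G}(\widetilde\Sigma,\widetilde m)$ if $\zeta_N\le1/2$ and $\widetilde\Sigma$ is physical, and let $\widetilde\rho_{\mathrm G}$ be the vacuum otherwise.*

*(a) If $\zeta_N\le1/2$, then with probability at least $1-\delta$ the matrix $\widetilde\Sigma$ is physical and*
$$
D_{\mathrm{tr}}(\varrho_\nu,\widetilde\rho_{\mathrm G})\le\delta_{\mathrm{NG}}(\nu)+\frac{1+\sqrt3}{4}\,\frac{\zeta_N}{1-\zeta_N}\,E+\kappa\sqrt{\frac{q_\delta}N}\sqrt{1+\|\Sigma^{-1}\|_\infty}. \tag{6}
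$$

*(b) If $\delta_{\mathrm{NG}}(\nu)\le U<\varepsilon_{\mathrm{tot}}\le1$, $E\le B$, and*
$$
N\ge2^{10}\,\frac{\kappa^4q_\delta B^2}{(\varepsilon_{\mathrm{tot}}-U)^2}, \tag{7}
$$
*then $D_{\mathrm{tr}}(\varrho_\nu,\widetilde\rho_{\mathrm G})\le\varepsilon_{\mathrm{tot}}$ with probability at least $1-\delta$.*

Theorem 2 of Ref. [7] has the same hypotheses, with $(1+\sqrt3)/2$ in Eq. (6) and $2^{16}$ in Eq. (7). The proof is given in Appendix C.

## III. Comparison with existing results

The closest earlier arguments are those of Refs. [4, 5, 7], and ours follows their overall plan. Integrating a derivative along a straight line of covariance matrices is the idea of Ref. [4]. That work writes the derivative as a double commutator and bounds it through Gaussian moments, which is where the constant $1+\sqrt3$ comes from. Our Lemma 3 is an anticommutator counterpart of that estimate. The inverse-covariance bound, and the rescaling by $1-\zeta_N$ that makes the estimator physical, are due to Ref. [5]. The separation of $\delta_{\mathrm{NG}}$ from the statistical error follows Refs. [2, 7].

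The first difference concerns the derivative estimate. Its proof in Ref. [5] (Theorem 8 there) rests on trace-norm differentiability and two intermediate lemmas. It removes displacement and squeezing by Gaussian unitaries and then splits the derivative into parts that are bounded separately. Reference [7] combines the result with operator convexity of the inverse, a limiting argument at the boundary of the physical set, the Gaussian fidelity formula, and the Fuchs–van de Graaf inequality.

None of these ingredients is needed here. We differentiate only scalar densities, which are smooth even at pure states. The inverse covariance appears simply because we standardise coordinates, and one lemma treats both the covariance and the displacement.

The operator identity behind that lemma is old. Multiplying a Wigner function by a linear function corresponds to an anticommutator with a quadrature, a special case of the Moyal calculus [8]. It underlies the logarithmic derivative of the Gaussian shift model [9]. Monras used the identity and its iterate to compute the quantum Fisher information of general Gaussian models [10]. We apply it to the trace norm, one coordinate at a time.

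The second difference concerns the constants, which are now optimal. For $\Sigma=I_2$ and $\widetilde\Sigma=\operatorname{diag}(1,1+\epsilon)$, the centred Gaussian states are at trace distance $\frac{1+\sqrt3}{8}\epsilon+o(\epsilon)$ as $\epsilon\downarrow0$ [4, Eq. (5)]. Equations (2) and (3) both have this slope. Coherent states whose means differ by $h$ are at distance $(1-e^{-\|h\|_2^2/4})^{1/2}$, so the coefficient $1/2$ cannot be lowered either. Related bounds have been obtained by Chen *et al.*, in terms of the total variation distance between Wigner functions [11], and by Pan *et al.*, who adapt the integral estimate of Ref. [5] in their analysis of heterodyne tomography [12].

On the statistical side, we keep the standard net argument [13] used in Ref. [7]. We replace its moment estimates and Bernstein inequality by a single Gaussian average, a textbook device [14] that controls both the mean and the covariance.

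## IV. Example: The unitary-averaged state

When $\widetilde\Sigma\succeq\Sigma$, every $\mu_j$ is at least one, and the sum in Eq. (2) equals $\ln(\det\widetilde\Sigma/\det\Sigma)$. This covers the heralded two-mode state $\varrho_\nu^{\mathrm{UA}}$ considered in Ref. [7], for which $m=\widetilde m=0$ and
$$
\Sigma=\begin{pmatrix}DI_2&-C\sigma_z\\-C\sigma_z&DI_2\end{pmatrix},\qquad\widetilde\Sigma=\Sigma+\epsilon_\Sigma\operatorname{diag}(0,0,1,1),
$$
with $\sigma_z=\operatorname{diag}(1,-1)$ and $\epsilon_\Sigma>0$. The ratio of determinants is $(1+\tau)^2$, where $\tau=\epsilon_\Sigma D/(D^2-C^2)$. Any certified bound $\delta_{\mathrm{NG}}(\nu)\le U_K^{\mathrm{UA}}$ therefore gives
$$
D_{\mathrm{tr}}(\varrho_\nu^{\mathrm{UA}},\widetilde\rho_{\mathrm G})\le U_K^{\mathrm{UA}}+\frac{1+\sqrt3}{4}\ln(1+\tau).
$$
In place of the logarithm, Ref. [7] has $\tau+\tau/(1+\tau)$, which is at least twice as large.

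## V. Discussion and conclusion

We have derived both reconstruction theorems of Ref. [7] from the derivative of a normal density and a Cauchy–Schwarz estimate for one quadrature. In the trace-distance bound, the uncertainty relation serves only to ensure that the operators along the path are states. Pure and mixed states are therefore treated alike.

The hypotheses and the estimator are unchanged. The Fock-space certificates and the tail parameters for phase noise obtained in Ref. [7] can thus be used directly in Theorem 2. The coefficients in Theorem 1 are optimal, but we have not tried to optimise the constant in Eq. (7).

## Appendix A: Wigner functions and conventions

We record two elementary properties of the map from Wigner functions to operators. On $L^2(\mathbb R^n)$, let $\hat x_j$ be multiplication by $x_j$ and let $\hat p_j=-2i\partial_{x_j}$. For a Schwartz function $f$ on phase space, let $\mathcal Q[f]$ be the operator with Wigner function $f$. It has the Schwartz integral kernel
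$$
K_f(x,y)=\int_{\mathbb R^n}f\Bigl(\frac{x+y}2,p\Bigr)\,e^{ip^{\mathrm T}(x-y)/2}\,dp. \tag{A1}
$$
In particular, $\rho_{\mathrm G}(\Sigma,m)=\mathcal Q[w_{\Sigma,m}]$. Products of $\mathcal Q[f]$ with polynomials in the quadratures again have Schwartz kernels, and we identify them with the bounded operators these kernels define.

*Multiplication.* If $\ell$ is a real affine function on phase space and $L=\ell(R)$, then
$$
\mathcal Q[\ell f]=\tfrac12\bigl(L\,\mathcal Q[f]+\mathcal Q[f]\,L\bigr). \tag{A2}
$$
By linearity, it is enough to check the coordinate functions. For $L=\hat x_j$, the right-hand side has kernel $\frac12(x_j+y_j)K_f$, as required. For $L=\hat p_j$, it has kernel $-i(\partial_{x_j}-\partial_{y_j})K_f$. This derivative annihilates functions of $x+y$ and brings down the factor $p_j$ from the exponential in Eq. (A1).

*Integration.* Let $(\Sigma_s,m_s)$, $s\in[0,1]$, be a line segment of physical moments, and put $w_s=w_{\Sigma_s,m_s}$. If $\|\mathcal Q[\partial_sw_s]\|_1\le b(s)$ for a continuous function $b$, then
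$$
\bigl\|\mathcal Q[w_1]-\mathcal Q[w_0]\bigr\|_1\le\int_0^1b(s)\,ds. \tag{A3}
$$
To see this, let $A$ have finite rank and $\|A\|_\infty\le1$. By Eq. (A1) and Plancherel's theorem, the Hilbert–Schmidt norm of $\mathcal Q[f]$ is a constant multiple of $\|f\|_{L^2}$. Hence $\operatorname{Tr}(A\mathcal Q[f])=\int af$ for some $a\in L^2(\mathbb R^{2n})$. The functions $\partial_sw_s$ are polynomials times Gaussians and are bounded in $L^2$ uniformly in $s$. Fubini's theorem gives
$$
\operatorname{Tr}\bigl(A\,\mathcal Q[w_1-w_0]\bigr)=\int_0^1\operatorname{Tr}\bigl(A\,\mathcal Q[\partial_sw_s]\bigr)\,ds.
$$
The integrand has modulus at most $b(s)$, and the supremum over $A$ yields Eq. (A3).

## Appendix B: Proof of Theorem 1

We begin with the only operator estimate in the proof.

**Lemma 3** (Estimate for one quadrature). *Let $w$ be the Wigner function of a Gaussian state. Let $\ell$ be a real affine function with mean $0$ and variance $1$ under $w$. Then*
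$$
\|\mathcal Q[\ell w]\|_1\le1,\qquad\bigl\|\mathcal Q[(\ell^2-1)w]\bigr\|_1\le\frac{1+\sqrt3}2.
$$

*Proof.* Put $\rho=\mathcal Q[w]$ and $L=\ell(R)$. Applying Eq. (A2) once and then twice gives
$$
\begin{aligned}
\mathcal Q[\ell w]&=\tfrac12L\rho+\tfrac12\rho L,\\
\mathcal Q[(\ell^2-1)w]&=\tfrac12L\rho L+\tfrac14(L^2-2)\rho+\tfrac14\rho(L^2-2).
\end{aligned}\tag{B1}
$$
By Eq. (1), the observable $L$ is distributed in the state $\rho$ as a standard normal variable $g$. Write $\rho=\sum_k|\psi_k\rangle\langle\psi_k|$ with unnormalised eigenvectors $\psi_k$. These lie in the range of $\rho$ and so are Schwartz functions. For real polynomials $F$ and $G$, the triangle and Cauchy–Schwarz inequalities give
$$
\|F(L)\,\rho\,G(L)\|_1\le\sum_k\|F(L)\psi_k\|\,\|G(L)\psi_k\|\le\sqrt{\mathbb E[F(g)^2]\;\mathbb E[G(g)^2]}.
$$
Now $\mathbb E[g^2]=1$ and $\mathbb E[(g^2-2)^2]=3-4+4=3$. The two operators in Eq. (B1) therefore have trace norms at most $\frac12+\frac12$ and $\frac12+\frac{\sqrt3}4+\frac{\sqrt3}4$. $\square$

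By the triangle inequality,
$$
D_{\mathrm{tr}}(\varrho_\nu,\widetilde\rho_{\mathrm G})\le\delta_{\mathrm{NG}}(\nu)+\tfrac12\bigl\|\rho_{\mathrm G}(\Sigma,m)-\rho_{\mathrm G}(\widetilde\Sigma,m)\bigr\|_1+\tfrac12\bigl\|\rho_{\mathrm G}(\widetilde\Sigma,m)-\rho_{\mathrm G}(\widetilde\Sigma,\widetilde m)\bigr\|_1. \tag{B2}
$$

*Covariance contribution.* Let $e_1,\dots,e_{2n}$ be orthonormal eigenvectors of $\Sigma^{-1/2}\widetilde\Sigma\,\Sigma^{-1/2}$ with eigenvalues $\mu_j$, and put $u_j=\Sigma^{-1/2}e_j$. Then
$$
u_j^{\mathrm T}\Sigma u_k=\delta_{jk},\qquad u_j^{\mathrm T}\widetilde\Sigma u_k=\mu_j\delta_{jk}. \tag{B3}
$$
The matrices $\Sigma_s=(1-s)\Sigma+s\widetilde\Sigma$ are physical for $s\in[0,1]$. Under $w_s=w_{\Sigma_s,m}$, the coordinates $\eta_j(z)=u_j^{\mathrm T}(z-m)$ are independent and centred, with variances $v_j(s)=1-s+s\mu_j$. Thus $w_s=c\prod_jv_j^{-1/2}e^{-\eta_j^2/(2v_j)}$, with $c$ independent of $s$, and
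$$
\partial_sw_s=\sum_j\frac{\mu_j-1}{2v_j}\Bigl(\frac{\eta_j^2}{v_j}-1\Bigr)w_s.
$$
We apply Lemma 3 to each term, with $\ell=\eta_j/\sqrt{v_j}$. Equation (A3) then gives
$$
\bigl\|\rho_{\mathrm G}(\Sigma,m)-\rho_{\mathrm G}(\widetilde\Sigma,m)\bigr\|_1\le\frac{1+\sqrt3}4\sum_j\int_0^1\frac{|\mu_j-1|}{1-s+s\mu_j}\,ds=\frac{1+\sqrt3}4\sum_j|\ln\mu_j|. \tag{B4}
$$

*First moment contribution.* Now put $h=\widetilde m-m$ and $w_s=w_{\widetilde\Sigma,\,m+sh}$. Then
$$
\partial_sw_s(z)=h^{\mathrm T}\widetilde\Sigma^{-1}(z-m-sh)\,w_s(z).
$$
Under $w_s$, the affine prefactor has mean zero and variance $h^{\mathrm T}\widetilde\Sigma^{-1}h$. Lemma 3 and Eq. (A3) give
$$
\bigl\|\rho_{\mathrm G}(\widetilde\Sigma,m)-\rho_{\mathrm G}(\widetilde\Sigma,\widetilde m)\bigr\|_1\le\|\widetilde\Sigma^{-1/2}h\|_2. \tag{B5}
$$
Equations (B2), (B4) and (B5) prove Eq. (2).

*Inverse-covariance form.* Since $1/x$ is convex, the trapezoidal rule on the interval between $1$ and $\mu>0$ gives $|\ln\mu|\le\frac12(1+\mu^{-1})|\mu-1|$. Put $\Delta=\widetilde\Sigma-\Sigma$. By Eq. (B3) and $\pm\Delta\preceq|\Delta|$,
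$$
|\mu_j-1|=|u_j^{\mathrm T}\Delta u_j|\le u_j^{\mathrm T}|\Delta|u_j.
$$
The definition of the $u_j$ also gives $\Sigma^{-1}=\sum_ju_ju_j^{\mathrm T}$ and $\widetilde\Sigma^{-1}=\sum_j\mu_j^{-1}u_ju_j^{\mathrm T}$. Hence
$$
\sum_j|\ln\mu_j|\le\frac12\sum_j(1+\mu_j^{-1})\,u_j^{\mathrm T}|\Delta|u_j=\frac12\operatorname{Tr}\bigl[(\Sigma^{-1}+\widetilde\Sigma^{-1})|\Delta|\bigr],
$$
which proves Eq. (3). $\square$

## Appendix C: Proof of Theorem 2

Write $q=q_\delta$ and $t=\sqrt{q/N}$. For part (a) we assume $\zeta_N\le1/2$, so that $t\le1/48$. The vectors $Z_j=H^{-1/2}(X_j-m)$ are independent and centred, with identity covariance. Set
$$
\overline Z=\frac1N\sum_jZ_j,\qquad M=\frac1N\sum_jZ_jZ_j^{\mathrm T}.
$$

### 1. Concentration of the empirical moments

Suppose a random vector $V\in\mathbb R^k$ satisfies $\mathbb E\,e^{u^{\mathrm T}V}\le e^{\kappa^2\|u\|_2^2/2}$ for all $u$. Taking $u=g/(\sqrt2\kappa)$ and averaging over a standard normal vector $g\in\mathbb R^k$ gives
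$$
\mathbb E\,e^{\|V\|_2^2/(4\kappa^2)}\le\mathbb E\,e^{\|g\|_2^2/4}=2^{k/2}. \tag{C1}
$$
By Eq. (4) and independence, this applies to $V=\sqrt N\,\overline Z$. Markov's inequality gives
$$
\Pr\bigl[\|\overline Z\|_2>2\kappa t\bigr]\le2^ne^{-q}\le\delta/2. \tag{C2}
$$

Equation (C1) also applies to $V=u^{\mathrm T}Z_j$ for a unit vector $u$. Thus $\xi=(u^{\mathrm T}Z_j)^2/(4\kappa^2)\ge0$ satisfies $\mathbb E\,e^\xi\le\sqrt2<3/2$. For $|\theta|\le1$, the exponential series gives $e^{\theta\xi}\le1+\theta\xi+\theta^2(e^\xi-1)$, and so
$$
\mathbb E\,e^{\theta\xi}\le1+\theta\,\mathbb E\xi+\theta^2/2\le e^{\theta\mathbb E\xi+\theta^2/2}.
$$
By Chernoff's bound with $\theta=\pm\sqrt2\,t$, an average of $N$ independent copies of $\xi$ differs from $\mathbb E\xi=1/(4\kappa^2)$ by more than $\sqrt2\,t$ with probability at most $2e^{-Nt^2}$. That is,
$$
\Pr\bigl[|u^{\mathrm T}(M-I)u|>4\sqrt2\,\kappa^2t\bigr]\le2e^{-q}. \tag{C3}
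$$

Let $\mathcal N$ be a maximal $1/4$-separated subset of the unit sphere in $\mathbb R^{2n}$. The balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^{2n}$. For symmetric $A$, moving a unit vector $u$ to the nearest point of $\mathcal N$ changes $u^{\mathrm T}Au$ by at most $\|A\|_\infty/2$. Hence $\|A\|_\infty\le2\max_{u\in\mathcal N}|u^{\mathrm T}Au|$.

A union bound over $\mathcal N$ in Eq. (C3) has total failure probability at most $2\cdot9^{2n}e^{-q}=\delta/2$. Together with Eq. (C2), this shows that, with probability at least $1-\delta$,
$$
\|\overline Z\|_2\le2\kappa t,\qquad\bigl\|M-\overline Z\,\overline Z^{\mathrm T}-I\bigr\|_\infty\le8\sqrt2\,\kappa^2t+4\kappa^2t^2\le\zeta_N. \tag{C4}
$$

### 2. Physical reconstruction and the sample bound

Assume that Eq. (C4) holds. Since $\widehat H=H^{1/2}(M-\overline Z\,\overline Z^{\mathrm T})H^{1/2}$, we have $(1-\zeta_N)H\preceq\widehat H\preceq(1+\zeta_N)H$. By Eq. (5),
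$$
0\preceq\widetilde\Sigma-\Sigma\preceq\frac{2\zeta_N}{1-\zeta_N}(\Sigma+I).
$$
Therefore $\widetilde\Sigma$ is physical and every $\mu_j\ge1$, so that
$$
\sum_j|\ln\mu_j|\le\sum_j(\mu_j-1)=\operatorname{Tr}\bigl[\Sigma^{-1}(\widetilde\Sigma-\Sigma)\bigr]\le\frac{2\zeta_N}{1-\zeta_N}E.
$$
Moreover, $\widetilde\Sigma^{-1}\preceq\Sigma^{-1}$ and $\widetilde m-m=H^{1/2}\overline Z$, which give
$$
\bigl\|\widetilde\Sigma^{-1/2}(\widetilde m-m)\bigr\|_2\le\bigl\|\Sigma^{-1/2}H^{1/2}\bigr\|_\infty\|\overline Z\|_2\le2\kappa t\sqrt{1+\|\Sigma^{-1}\|_\infty}.
$$
Inserting these two estimates into Eq. (2) proves part (a).

For part (b), put $\varepsilon=\varepsilon_{\mathrm{tot}}-U\in(0,1]$. Equation (7) says that $\kappa^2Bt\le\varepsilon/32$. Since $B\ge E\ge2$, we have $t\le\kappa^2t\le1/64$, and hence $\zeta_N\le25\kappa^2t<2/5$. Thus part (a) applies. Using $\sqrt{1+\|\Sigma^{-1}\|_\infty}\le E\le B$, we find that the last two terms of Eq. (6) add up to at most
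$$
\Bigl(\frac{1+\sqrt3}4\cdot\frac53\cdot25+1\Bigr)\kappa^2Bt\le30\,\kappa^2Bt\le\varepsilon.
$$
The first term is at most $U$, which completes the proof. $\square$

## References

[1] A. Serafini, *Quantum Continuous Variables: A Primer of Theoretical Methods* (CRC Press, 2017).

[2] F. A. Mele, A. A. Mele, L. Bittel, J. Eisert, V. Giovannetti, L. Lami, L. Leone, and S. F. E. Oliviero, Learning quantum states of continuous-variable systems, Nat. Phys. **21**, 2002 (2025).

[3] A. S. Holevo, On estimates of trace-norm distance between quantum Gaussian states, arXiv:2408.11400 (2024).

[4] L. Bittel, F. A. Mele, A. A. Mele, S. Tirone, and L. Lami, Optimal estimates of trace distance between bosonic Gaussian states and applications to learning, Quantum **9**, 1769 (2025).

[5] L. Bittel, F. A. Mele, J. Eisert, and A. A. Mele, Energy-independent tomography of Gaussian states, arXiv:2508.14979 (2025).

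[6] F. A. Mele, Advances in quantum learning theory with bosonic systems, arXiv:2605.08082 (2026).

[7] S. N. Swain, T. C. Ralph, J. Eisert, and N. Walk, Tomography of approximately Gaussian mixed states, arXiv:2611.09322 (2026).

[8] J. E. Moyal, Quantum mechanics as a statistical theory, Proc. Cambridge Philos. Soc. **45**, 99 (1949).

[9] A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory* (North-Holland, 1982).

[10] A. Monras, Phase space formalism for quantum estimation of Gaussian states, arXiv:1303.3682 (2013).

[11] S. Chen, F. A. Mele, M. Fanizza, A. Li, Z. Mann, H.-Y. Huang, Y. Chen, and J. Preskill, What resources are needed for optimal learning of bosonic Gaussian states?, arXiv:2603.18136 (2026).

[12] B.-S. Pan, Z. Zhang, S. Chen, and J. Preskill, Heterodyne is all you need: Optimal and robust single-copy non-adaptive Gaussian state learning, arXiv:2612.18669 (2026).

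[13] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[14] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint* (Cambridge University Press, 2019), Chap. 2.
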